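\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\Phibar}{\overline{\Phi}}
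\newcommand{\Xt}{\widetilde{X}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\no}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Efficient and Optimal Algorithms for Cooperative Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial combinatorial semi-bandits on a network of agents that are activated at random and talk only to their neighbors. Actions are vectors in $\{0,1\}^k$ with at most $m$ ones. For a network with independence number $\alpha_1$ and total activation mass $Q$, \citet{dvc} bound the regret after $T$ rounds by $\cO\bigl(Q\sqrt{mkT\log(k)(k\alpha_1/Q+m)}\bigr)$. We show that on connected networks the independence number can be removed from the leading term. Our algorithm, Coop-Relay, has regret of order
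\[
\sqrt{mkQT}+mQ\sqrt{T\log(ek/m)}\;,
\]
plus a network-dependent term that grows as $\log^2T$. Up to a universal constant, the displayed rate is the minimax rate of a single learner that controls all the agents. A second algorithm, Coop-Star, has regret of order $\sqrt{mk\alpha_1QT}+mQ\sqrt{T\log(ek/m)}$ on every network and at every horizon, which is optimal in the worst case over networks with given $\alpha_1$ and $Q$. Both algorithms use messages of $\cO(k)$ numbers, access the decision set through linear optimization, and run in time $T\,\mathrm{polylog}(T)$ instead of $T^{3/2}$.
\end{abstract}

\section{Introduction}

When many servers face the same sequential decision problem, each can benefit from what the others observe. In a sparse network, however, most of these observations are made far away and arrive late. Existing algorithms for adversarial losses either ignore distant observations or pay for their delay in the leading term of the regret. We show that both costs can be avoided.

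We work in the cooperative semi-bandit model of \citet{dvc}. In round $t$, a random set $\cS_t$ of agents is active. Each $v\in\cS_t$ picks an action $x_t(v)$ from a set $\cA\subset\{0,1\}^k$ of vectors with at most $m$ ones. The agent and its neighbors then see the coordinates of the loss vector $\ell_t\in[0,1]^k$ that this action selects. Performance is measured by the network regret
\begin{equation}\label{e:regret}
R_T=\max_{a\in\cA}\E\Biggl[\sum_{t=1}^T\sum_{v\in\cS_t}\ip{x_t(v)-a,\ell_t}\Biggr]\;.
\end{equation}
Let $Q=\E|\cS_t|$, let $\alpha_1$ be the independence number of the network, and put $\Lambda=\log(ek/m)$. Theorem~1 of \citet{dvc} states that their algorithm Coop-FTPL satisfies
\begin{equation}\label{e:old}
R_T=\cO\Bigl(k\sqrt{m\alpha_1QT\log k}+mQ\sqrt{kT\log k}\Bigr)\;.
\end{equation}

Our main result (Theorem~\ref{t:main}) is that, on every connected network, Coop-Relay (Algorithm~\ref{a:relay}) satisfies
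\begin{equation}\label{e:new}
R_T\le 24\sqrt{mkQT}+3mQ\sqrt{T\Lambda}+\cO(\log^2T)\;.
\end{equation}
The topology affects only the last term, whose constant is explicit and polynomial in $k$, $Q$, and the time needed to cross the network. The two leading terms improve on those of \eqref{e:old} by factors of order $\sqrt{\alpha_1k\log k}$ and at least $\sqrt k$. The same asymptotic rate is attainable without knowing the network or the activation probabilities (Corollary~\ref{c:free}). This answers, for long horizons, both open questions of \citet{dvc}.

The idea is to let each agent fill in the data that are still in transit with an unbiased estimate built from its own neighborhood, and to discard this estimate when the data arrive. The substitute is very noisy, but its noise does not accumulate. After a small random smoothing, it affects the expected loss only at second order.

The last term of \eqref{e:new} may dominate when the horizon is short. We therefore give a second algorithm, Coop-Star (Algorithm~\ref{a:star}), which is tuned with the same quantities as Coop-FTPL. It improves the two terms of \eqref{e:old} by factors of order $\sqrt{k\log k}$ and at least $\sqrt k$, on all networks and with no additive term (Theorem~\ref{t:star}). Both algorithms have running time nearly linear in $T$ (Proposition~\ref{p:time}). Finally, a lower bound (Theorem~\ref{t:lower}) shows that the leading terms of \eqref{e:new} are optimal on \emph{each} connected network, and that Coop-Star is optimal in the worst case over networks.

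\section{Related work and further applications}

For one agent, the minimax semi-bandit regret is of order $\sqrt{mkT}$ and is attained by mirror descent \citep{abl}. Follow The Perturbed Leader with Geometric Resampling gives $m\sqrt{kT\Lambda}$ on general decision sets \citep{nb}, and it has recently been shown to attain $\sqrt{mkT}$ on matroids \citep{ch}. Our results apply whenever linear optimization over $\cA$ is tractable, as for spanning trees, matchings, and paths in acyclic graphs.

The cooperative problem has mostly been studied for $m=1$. With $N$ agents that are always active and messages forwarded up to distance $d$, \citet{cgm} obtain regret of order $\sqrt{(d+1+k\alpha_d/N)T\log k}$ per agent, where $\alpha_d$ is the independence number of the $d$-th power of the network. \citet{ccd} extend this to random activations and feedback graphs, with adaptive learning rates. On a path with $N\ge k$ agents, the best choice of $d$ gives $k^{1/4}\sqrt{T\log k}$ per agent, while the leading terms of \eqref{e:new} give $\sqrt{T\log k}$. \citet{bm} and \citet{yv} bound the regret of each agent in terms of its degree; in Theorem~\ref{t:main} the mass of the whole network takes the place of the degree. For general $m$, a routine combination of entropic mirror descent with Lemma~6 of \citet{dvc} gives $\sqrt{mQT\Lambda(k\alpha_1+mQ)}$, and we regard this rate as known. Theorem~\ref{t:star} improves its first term by $\sqrt\Lambda$, and Theorem~\ref{t:main} by $\sqrt{\alpha_1\Lambda}$.

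The lower bounds in terms of independence numbers or degrees in \citet{ccm}, \citet{dvc}, \citet{yv}, and \citet{ccd} rely on limits on how far information travels. We return to this point in Section~\ref{s:lower}. For stochastic losses, bounds that do not depend on the diameter are known \citep{blm}. If agents have different adversarial losses, the topology does enter the leading term \citep{qzc}, so it matters that our agents share their losses.

We borrow several tools. The sum of the Shannon and Tsallis entropies is due to \citet{zs}. A log-barrier is added for stability by \citet{bcl} and, for delayed semi-bandits, by \citet{vdh}. Uniform perturbations on a cube come from \citet{kv}, and the view of perturbations as smoothing a potential from \citet{alst}. Replacing late losses by hints appears in \citet{fla} and \citet{hsieh}, whose bounds depend on the size of the hint error, and \citet{rs} combine bandit feedback with delayed full information. Our hints have large errors, and what we exploit is that they are unbiased. Coop-Star uses leaders and followers as in \citet{bm}, a randomized election in the spirit of \citet{luby}, and a version of the delay-adapted estimator of \citet{jin}.

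\section{Cooperative semi-bandit setting}\label{s:setting}

This section recalls the protocol and fixes our conventions.

The agents are the $N$ vertices of an undirected graph $\cG$ with vertex set $\cV$. The set $\cN(v)$ consists of $v$ and its neighbors. The losses $\ell_1,\dots,\ell_T\in[0,1]^k$ are fixed in advance. Agents know the horizon $T\ge3$ and the index of the current round. Round $t$ runs as follows.
\begin{enumerate}
\item Each agent $v$ enters $\cS_t$ with probability $q(v)$, independently of everything else.
\item Each $w\in\cS_t$ plays some $x_t(w)\in\cA$, at cost $\ip{x_t(w),\ell_t}$. The products $x_t(i,w)\ell_t(i)$, for $i=1,\dots,k$, are revealed to all agents in $\cN(w)$.
\item An agent $v$ is \emph{awake} if $\cN(v)\cap\cS_t\ne\varnothing$. Each awake agent $v$ receives one message from each agent in $\cN(v)$.
\end{enumerate}
\citet{dvc} ask that messages be succinct local information, and Coop-FTPL sends $k$ integers computed from the sender's state. Our messages consist of $\cO(k)$ real numbers. They are computed from the sender's state at the start of the round and from its own play and feedback in that round. Hence information advances by at most one edge per round, and only toward awake agents.

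For $W\subset\cV$, let $q(W)=\sum_{w\in W}q(w)$. Put $Q=q(\cV)>0$ and $Q(v)=q(\cN(v))$. The probability $b(v)$ that $v$ is awake satisfies
\begin{equation}\label{e:b}
\frac{Q(v)}{1+Q(v)}\le b(v)=1-\prod_{w\in\cN(v)}\bigl(1-q(w)\bigr)\le Q(v)\;.
\end{equation}
An agent with $b(v)=0$ never plays and never receives anything. We delete such agents, and \emph{connectivity always refers to the remaining graph}. We will use the known inequality \citep[Lemma~10]{alon}
\begin{equation}\label{e:alpha}
\sum_{v\in U:\,q(v)>0}\frac{q(v)}{q(\cN(v)\cap U)}\le\alpha_1\qquad\text{for all }U\subset\cV\;.
\end{equation}

If $v\notin\cS_t$, we let $x_t(v)$ be the action that $v$ would have played. Then $x_t(v)$ is independent of $\cS_t$, so
\begin{equation}\label{e:indiv}
R_T=\max_{a\in\cA}\sum_{v\in\cV}q(v)R_T(a,v)\;,\qquad\text{where}\quad R_T(a,v)=\sum_{t=1}^T\E\ip{x_t(v)-a,\ell_t}\;.
\end{equation}
We write $\cF_t$ for the history up to the end of round $t$ and $\E_t=\E[\,\cdot\mid\cF_{t-1}]$. Inequalities between vectors are coordinatewise.

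Agents access $\cA$ through an oracle returning $\argmin_{a\in\cA}\ip{a,y}$ for $y\in\R^k$. (Coop-FTPL also queries vectors with entries of both signs.) After deleting unused coordinates, we may fix for each $i$ an action $a^{(i)}\in\cA$ whose $i$-th coordinate is $1$.

\section{Coop-Relay and upper bound}

In this section the network is connected. A disconnected network is handled one component at a time.

\subsection{The Coop-Relay algorithm}\label{s:alg}

Let $x^\circ=\frac1k\sum_ia^{(i)}$ and $\cK=(1-\frac1T)\,\mathrm{co}(\cA)+\frac1Tx^\circ$, where $\mathrm{co}$ denotes the convex hull. Every $x\in\cK$ satisfies $1/(kT)\le x_i\le1$ and $\sum_ix_i\le m$. For $\eta,\gamma>0$ and $\lambda\ge0$, define
\[
\psi(u)=\frac{u\log u}{\eta}-\frac{4\sqrt u}{\gamma}-\lambda\log u\;,\qquad F(x)=\sum_{i=1}^k\psi(x_i)\;,\qquad X(y)=\argmin_{x\in\cK}\bigl\{\ip{x,y}+F(x)\bigr\}\;.
\]
Agents use a deterministic approximation $\Xt(y)\in\cK$, given as an explicit mixture of actions, such that
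\begin{equation}\label{e:approx}
\bigl\lVert\Xt(y)-X(y)\bigr\rVert_1\le\varepsilon:=\frac1{2kT}\;,\qquad\text{and hence}\qquad\Xt(y)\ge\tfrac12X(y)\;.
\end{equation}
If agent $w$ draws $x_t(w)$ from a distribution with mean $\xbar_t(w)\in\cK$, we set
\begin{equation}\label{e:est}
g_t(i,w)=\I\{w\in\cS_t\}\frac{x_t(i,w)\ell_t(i)}{\xbar_t(i,w)}\;,\qquad
\lhat_t(W)=\frac1{q(W)}\sum_{w\in W}g_t(w)\;,\qquad
\Lhat_t=\sum_{s=1}^t\lhat_s(\cV)\;.
\end{equation}
Here $W$ ranges over $\cW=\{\cV\}\cup\{\cN(v):v\in\cV\}$. The message of $w$ in round $t$ contains $q(w)$ and $g_t(w)$. Thus $v$ knows the local estimate $\lhat_t(\cN(v))$ at the end of round $t$; this estimate is zero if $v$ is not awake.

The global estimates travel along a rooted spanning tree of $\cG$. Fix an even integer $D$, split time into blocks $I_j=\{(j-1)D+1,\dots,jD\}$, and let $\tau_j=\max\{0,(j-2)D\}$. During block $I_{j+1}$ the agents \emph{relay} $\Lhat_{jD}$ as follows. Once $w$ has received the subtotals of all its children, it adds $\sum_{s\le jD}g_s(w)$ and puts the resulting subtotal in its messages. The root divides its subtotal by $Q$ to obtain $\Lhat_{jD}$. From then on, each agent that knows $\Lhat_{jD}$ puts it in its messages. If all relays finish within their blocks, every agent knows $\Lhat_{\tau_j}$ at the start of $I_j$.

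\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Coop-Relay, as run by agent $v$}\label{a:relay}
\KwIn{$\eta,\gamma,\lambda$, block length $D$, $Q$, $q(v)$, parent and children of $v$}
set $\sigma=\frac16\sqrt{\lambda/(\eta m)}$\;
\For{each block $j$ and each round $t\in I_j$}{
 draw $Z_t(v)$ uniformly from $[-\sigma,\sigma]^k$, independently of everything else\;
 \eIf{$v$ knew $\Lhat_{\tau_j}$ at the start of $I_j$}{
  set $\xbar_t(v)=\Xt\bigl(Y_t(v)+Z_t(v)\bigr)$, where $Y_t(v)=\Lhat_{\tau_j}+\sum_{\tau_j<s<t}\lhat_s(\cN(v))$\;
 }{set $\xbar_t(v)=x^\circ$\;}
 if active, play a random $x_t(v)\in\cA$ with mean $\xbar_t(v)$\;
 if awake, read the messages, store $\lhat_t(\cN(v))$, and continue the relay\;
}
\end{algorithm}

In the analysis, $Y_t(v)$ denotes the vector defined in Algorithm~\ref{a:relay} whether or not $v$ is able to compute it.

\subsection{Reduction to a smoothed potential}

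We analyze the algorithm through the potential $\Phi$ and its first-order remainder $B$:
\[
\Phi(y)=\min_{x\in\cK}\bigl\{\ip{x,y}+F(x)\bigr\}\;,\qquad B(y,z)=\Phi(y)+\ip{X(y),z}-\Phi(y+z)\;.
\]
On $\cK$ we have $0\le-\sum_ix_i\log x_i\le m\Lambda$ by Jensen's inequality, and $\sum_i\sqrt{x_i}\le\sqrt{mk}$. Therefore
\begin{equation}\label{e:range}
\max_\cK F-\min_\cK F\le\frac{m\Lambda}\eta+\frac{4\sqrt{mk}}\gamma+\lambda k\log(kT)\;.
\end{equation}
Let $h=1/\psi''$ and $\no z_x^2=\sum_ih(x_i)z_i^2$. Since $\psi''(u)=\frac1{\eta u}+\frac1{\gamma u^{3/2}}+\frac\lambda{u^2}$, every $x\in\cK$ satisfies
\begin{equation}\label{e:norms}
\no z_x\le\sqrt{\eta m}\no z_\infty\;,\qquad
\sqrt\lambda\no z_x\le\sum_ix_i|z_i|\;,\qquad
\sum_i\frac{h(x_i)}{x_i}\le\min\bigl\{\eta k,\gamma\sqrt{mk}\bigr\}\;.
\end{equation}
The next lemma collects local-norm estimates of a standard kind. It is proved in Appendix~\ref{s:app-pot}.

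\begin{lemma}\label{l:pot}
Let $y,z\in\R^k$, $x=X(y)$, and $x'=X(y+z)$.
\begin{enumerate}
\item[(a)] $\no{x'-x}_1^2/(2\eta m)\le B(y,z)\le\eta m\no z_\infty^2/2$.
\item[(b)] If $z_i\ge-\lambda/2$ for all $i$, then $B(y,z)\le2\no z_x^2$.
\item[(c)] If $\lambda>0$ and $\no z_x\le\sqrt\lambda/3$, then $x/2\le x'\le3x/2$.
\end{enumerate}
\end{lemma}

Let $Z$ be uniform on $[-\sigma,\sigma]^k$, and define the deterministic functions
\[
\Phibar(y)=\E\,\Phi(y+Z)\;,\qquad f_t(y)=\Phibar(y+\ell_t)-\Phibar(y)\;.
\]
By Lemma~\ref{l:pot}(a), the loss of a perturbed prediction is controlled by an increment of $\Phibar$:
\begin{equation}\label{e:incr}
\E\ip{X(y+Z),\ell_t}=f_t(y)+\E\,B(y+Z,\ell_t)\le f_t(y)+\eta m/2\;.
\end{equation}
A central learner would use $y=\Lhat_{t-1}$, while agent $v$ uses $y=Y_t(v)$. Our task is to compare the expectations of $f_t$ at these two points.

\subsection{An unbiased substitute for late feedback}\label{s:est}

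We measure the time needed to cross the tree by
\[
H=\max_{v\in\cV}\sum_{u\in P(v)}\frac1{b(u)}\;,
\]
where $P(v)$ is the tree path from $v$ to the root, endpoints included. For a breadth-first tree, $H\le(1+\mathrm{diam}\,\cG)/\min_vb(v)$. For the rest of this section we assume
\begin{equation}\label{e:cond}
D\ge4H\log(6NkT^2)\qquad\text{and}\qquad\lambda\ge200mD\;.
\end{equation}
Let the activations continue past $T$ so that the last block is complete. Let $\Gamma$ be the event that every relay finishes within its block and that
\begin{equation}\label{e:counts}
\sum_{s\in I_j}|\cS_s\cap W|\le2Dq(W)\qquad\text{for all blocks $I_j$ and all }W\in\cW\;.
\end{equation}
The next two lemmas say that $\Gamma$ is likely, and that on $\Gamma$ all agents sample with comparable probabilities. Their proofs are in Appendix~\ref{s:app-est}.

\begin{lemma}\label{l:good}
$\Pp(\Gamma^c)\le1/(kT)$.
\end{lemma}

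\begin{lemma}\label{l:ratio}
Let $\tau_j\le r\le r'\le\min\{jD,T\}$, $M=\Lhat_r+\sum_{r<s\le r'}\ell_s$, and $\no z_\infty\le\sigma+1$. On $\Gamma$, we have $X(M+z)\le9\,\xbar_s(w)$ for all $w\in\cV$ and all $r<s\le r'$.
\end{lemma}

We can now bound the effect on the potential of replacing true losses by estimates.

\begin{lemma}\label{l:gap}
Let $r,r',M,z$ be as in Lemma~\ref{l:ratio}, with $z$ deterministic. For $W\in\cW$, let $Y=\Lhat_r+\sum_{r<s\le r'}\lhat_s(W)$. Then
\[
0\le\E\bigl[\Phi(M+z)-\Phi(Y+z)\bigr]\le\frac{20(r'-r)}{q(W)}\min\bigl\{\eta k,\gamma\sqrt{mk}\bigr\}\;.
\]
\end{lemma}

\begin{proof}
Let $\cH_s$ be generated by $\cF_{s-1}$ and the perturbations of round $s$. Given $\cH_s$, the vectors $g_s(w)$ are independent across agents, and $g_s(i,w)$ has mean $q(w)\ell_s(i)$ and second moment at most $q(w)/\xbar_s(i,w)$. Hence
\begin{equation}\label{e:var}
\E\bigl[\lhat_s(W)\mid\cH_s\bigr]=\ell_s\;,\qquad
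\mathrm{Var}\bigl(\lhat_s(i,W)\mid\cH_s\bigr)\le\frac1{q(W)^2}\sum_{w\in W}\frac{q(w)}{\xbar_s(i,w)}\;.
\end{equation}
The point $x=X(M+z)$ is $\cF_r$-measurable and $\E[Y-M\mid\cF_r]=0$. So the expectation in the statement equals $\E\,B(M+z,Y-M)$, which is nonnegative.

The estimates are nonnegative, so every coordinate of $Y-M$ is at least $-2D\ge-\lambda/2$. Lemma~\ref{l:pot}(b), the orthogonality of martingale increments, and \eqref{e:var} give
\[
\E\,B(M+z,Y-M)\le2\sum_{r<s\le r'}\E\bigl\lVert\lhat_s(W)-\ell_s\bigr\rVert_x^2
\le\frac2{q(W)^2}\sum_{r<s\le r'}\sum_{w\in W}q(w)\,\E\Biggl[\sum_i\frac{h(x_i)}{x_i}\,\frac{x_i}{\xbar_s(i,w)}\Biggr].
\]
The ratio $\max_ix_i/\xbar_s(i,w)$ is at most $9$ on $\Gamma$ and at most $kT$ always. By Lemma~\ref{l:good}, its expectation is at most $10$. The last inequality in \eqref{e:norms} finishes the proof.
\end{proof}

\subsection{Analysis}

We now state the main result. Its proof splits the regret of an agent into three terms. The first two are those of a central learner that sees all the feedback at once. The third is the cost of the local substitutes. It is governed by the \emph{difference} of two gaps of the kind bounded in Lemma~\ref{l:gap}, and the smoothing makes these gaps almost equal.

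\begin{theorem}\label{t:main}
Let $\cG$ be connected and assume \eqref{e:cond}. For every agent $v$ and every $a\in\cA$, Coop-Relay satisfies
\begin{equation}\label{e:general}
R_T(a,v)\le\frac{m\Lambda}\eta+\frac{\eta mT}2+\sqrt{mk}\Bigl(\frac4\gamma+\frac{20\gamma T}Q\Bigr)+1.1\,\lambda k\log(kT)+\frac{40\eta k^2DT}{\sigma Q(v)}\;.
\end{equation}
With the tuning
\begin{equation}\label{e:tuning}
\eta=\sqrt{\frac\Lambda T}\;,\qquad\gamma=\sqrt{\frac QT}\;,\qquad\lambda=\max\Biggl\{200mD,\ \frac{m\sqrt{T\Lambda}}{k\log(kT)}\Biggr\}\;,
\end{equation}
this gives
\begin{align*}
R_T(a,v)&\le24\sqrt{mkT/Q}+3m\sqrt{T\Lambda}+240\bigl(mk+k^{5/2}/Q(v)\bigr)D\log(kT)\;,\\
R_T&\le24\sqrt{mkQT}+3mQ\sqrt{T\Lambda}+240\bigl(mkQ+k^{5/2}\alpha_1\bigr)D\log(kT)\;.
\end{align*}
For the smallest admissible $D$, we have $D\log(kT)=\cO\bigl(H\log^2(NkT)\bigr)$.
\end{theorem}

\begin{proof}
By \eqref{e:approx},
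\[
\ip{\xbar_t(v),\ell_t}\le\ip{X(Y_t(v)+Z_t(v)),\ell_t}+\varepsilon+m\,\I\{\Gamma^c\}\;.
\]
Since $Z_t(v)$ is independent of $Y_t(v)$, inequality \eqref{e:incr} and Lemma~\ref{l:good} give
\[
\sum_{t=1}^T\E\ip{x_t(v),\ell_t}\le\sum_{t=1}^T\E f_t(Y_t(v))+\frac{\eta mT}2+2\;.
\]
Adding and subtracting $f_t(\Lhat_{t-1})$ and telescoping, we get $R_T(a,v)\le\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}+\eta mT/2+2$, where
\begin{gather*}
\mathrm{(I)}=\E\,\Phibar(\Lhat_T)-\Phibar(0)-\sum_{t=1}^T\ip{a,\ell_t}\;,\qquad
\mathrm{(II)}=\sum_{t=1}^T\E\bigl[\Phibar(\Lhat_{t-1}+\ell_t)-\Phibar(\Lhat_t)\bigr]\;,\\
\mathrm{(III)}=\sum_{t=1}^T\E\bigl[f_t(Y_t(v))-f_t(\Lhat_{t-1})\bigr]\;.
\end{gather*}

For (I), let $a'=(1-\frac1T)a+\frac1Tx^\circ\in\cK$. The estimates are unbiased and $Z$ is centered, so
\[
\E\,\Phibar(\Lhat_T)\le\sum_t\ip{a',\ell_t}+F(a')\le\sum_t\ip{a,\ell_t}+m+\max_\cK F\;.
\]
By Lemma~\ref{l:pot}(a), $\Phibar(0)=\Phi(0)-\E\,B(0,Z)\ge\min_\cK F-\eta m\sigma^2/2$, and $\eta m\sigma^2/2=\lambda/72$. Then \eqref{e:range} yields
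\[
\mathrm{(I)}\le\frac{m\Lambda}\eta+\frac{4\sqrt{mk}}\gamma+\lambda k\log(kT)+\frac\lambda{72}+m\;.
\]

For (II), apply Lemma~\ref{l:gap} with $r=t-1$, $r'=t$, and $W=\cV$, and average over $z\in[-\sigma,\sigma]^k$. This gives $\mathrm{(II)}\le20\gamma T\sqrt{mk}/Q$.

For (III), fix $t\in I_j$ and $W\in\{\cN(v),\cV\}$. Take $r=\tau_j$ and $r'=t-1$ in Lemma~\ref{l:gap}. Then $Y=Y_t(v)$ if $W=\cN(v)$, and $Y=\Lhat_{t-1}$ if $W=\cV$. The vector $M$ is the same in both cases. The deterministic function
\[
J(z)=\E\bigl[\Phi(M+z)-\Phi(Y+z)\bigr]
\]
takes values in $[0,\,40\eta kD/Q(v)]$ when $\no z_\infty\le\sigma+1$, because $r'-r\le2D$ and $q(W)\ge Q(v)$. By the definition of $f_t$,
\[
\E f_t(Y)-\E f_t(M)=\E\,J(Z)-\E\,J(Z+\ell_t)\;.
\]
The total variation distance between $Z$ and $Z+\ell_t$ is at most $\no{\ell_t}_1/(2\sigma)\le k/(2\sigma)$. Therefore
\[
\bigl|\E f_t(Y)-\E f_t(M)\bigr|\le\frac k{2\sigma}\cdot\frac{40\eta kD}{Q(v)}\;.
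\]
Using this for both choices of $W$ and summing over $t$ gives $\mathrm{(III)}\le40\eta k^2DT/(\sigma Q(v))$. Since $\lambda/72+m+2\le0.1\,\lambda k\log(kT)$, we have proved \eqref{e:general}.

Under \eqref{e:tuning}, the first three terms of \eqref{e:general} add up to $1.5\,m\sqrt{T\Lambda}+24\sqrt{mkT/Q}$. The fourth is at most $1.1\,m\sqrt{T\Lambda}+220\,mkD\log(kT)$. Moreover, $\sigma\ge\frac16\sqrt{T/(k\log(kT))}$ and $\Lambda\le\log(kT)$, so the fifth is at most $240\,k^{5/2}D\log(kT)/Q(v)$. This proves the bound on $R_T(a,v)$. The bound on $R_T$ follows from \eqref{e:indiv} and from \eqref{e:alpha} with $U=\cV$.
\end{proof}

The tree, the block length, and the activation probabilities need not be supplied in advance. A short warm-up replaces them, as we prove in Appendix~\ref{s:app-free}.

\begin{corollary}\label{c:free}
There is an algorithm in which each agent knows only $\cA$, $T$, and its own identifier, with the following property. For every fixed $\cA$, $\cG$, and $q$, if the connected components of $\cG$ have masses $Q_1,\dots,Q_\kappa$, then
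\[
\limsup_{T\to\infty}\ \sup_{\ell_1,\dots,\ell_T}\frac{R_T}{\sqrt T}\le24\sum_{c=1}^\kappa\sqrt{mkQ_c}+4mQ\sqrt\Lambda\;.
\]
Its messages contain $\cO(k)$ numbers, except during $\cO(\log^2T)$ rounds of the warm-up.
\end{corollary}

\section{Coop-Star and upper bound for all horizons}

Theorem~\ref{t:main} gives the optimal rate once $T$ exceeds a polynomial in $k$, $H$, and $\log N$. In this section we prove a bound that needs neither a long horizon nor connectivity. As in Coop-FTPL, agent $v$ knows $q(v)$, $Q$, and $\alpha_1$. Define
\begin{equation}\label{e:tuning2}
A=Q+\alpha_1\;,\qquad u_t=\Bigl(\frac1Q+\frac{t-1}A\Bigr)^{-1},\qquad\eta=\sqrt{\frac{\Lambda Q}{AT}}\;,\qquad\gamma_t=\sqrt{\frac{u_t}{\alpha_1T}}\;.
\end{equation}
The agents gather into star-shaped clusters while they play. A cluster formed in round $t_0$ uses the maps $X$ and $\Xt$ of Section~\ref{s:alg} with this $\eta$, with $\gamma=\gamma_{t_0}$, and with $\lambda=0$.

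\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Coop-Star, round $t$}\label{a:star}
\For{each active agent that has no leader}{
 play any action\;
 with probability $\alpha_1/A$, become your own leader, announce this in your message, and set $L_{t+1}=0$\;
}
each other agent that has no leader and hears an announcement joins one of the announcers\;
all members of a new cluster, its leader included, store the vector $0$\;
\For{each cluster $C$ formed before round $t$}{
 each active $w\in C$ plays with mean $\xbar_t(w)=\Xt(\text{vector stored by }w)$\;
 the message of each $w\in C$ contains its leader's name, $q(w)$, and, if $w$ is active, $\xbar_t(w)$\;
 the leader's message also contains $L_t$, which each awake $w\in C$ stores in place of its old vector\;
 the leader sets $L_{t+1}=L_t+\lhat_t$, where
 $\displaystyle\lhat_t(i)=\frac1{q(C)}\sum_{w\in C\cap\cS_t}\frac{x_t(i,w)\ell_t(i)}{\max\{\xbar_t(i,w),\Xt(L_t)_i\}}$\;
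}
\end{algorithm}

The algorithm respects the protocol. An announcer is active, so all its neighbors hear it. A leader is awake whenever a member of its cluster is active, and it then learns $q(C)$ from the messages. In all other rounds $\lhat_t=0$.

\begin{theorem}\label{t:star}
For every network and every $T\ge3$, Coop-Star satisfies
\[
R_T\le49\sqrt{mk\alpha_1QT}+13\,mQ\sqrt{T\Lambda}\;.
\]
\end{theorem}

The proof is in Appendix~\ref{s:app-star}. It shows that the expected mass without a leader at time $t$ is at most $u_t$, that each cluster behaves like a central learner, and that the extra cost of holding an outdated vector is of order $\eta m/b(w)$ per round for member $w$.

We close with the running time. Let $q_{\min}$ be the smallest positive activation probability, and put $D=1$ in the case of Coop-Star.

\begin{proposition}\label{p:time}
Suppose that an oracle call costs $c\ge1$ elementary operations. With the tunings \eqref{e:tuning} and \eqref{e:tuning2}, an agent $v$ running either algorithm performs in the worst case
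\[
T\cdot\Bigl(c\cdot\mathrm{poly}\bigl(k,\log(NTD/q_{\min})\bigr)+\cO\bigl(k|\cN(v)|\bigr)\Bigr)
\]
elementary operations.
\end{proposition}

\begin{proof}
We use the following consequence of the ellipsoid method \citep[Chapters~4 and~6]{gls}. Given a linear optimization oracle for a polytope with vertices in $\{0,1\}^k$, an efficiently computable $G$-Lipschitz convex function can be minimized over the polytope to accuracy $\delta$ with $\mathrm{poly}(k,\log(2+G/\delta))$ oracle calls and operations. Within the same bound, the output can be written as a mixture of at most $k+1$ vertices.

We apply this to $\ip{x,y}+F(x)$ on $\cK$, which is a scaled translate of $\mathrm{co}(\cA)$, after extending $\psi$ linearly outside $[1/(kT),1]$. By the strong convexity shown in Appendix~\ref{s:app-pot}, accuracy $\delta=\varepsilon^2/(2\eta m)$ implies \eqref{e:approx}. Every cumulative estimate has entries at most $NkT^2/q_{\min}$, so $G/\delta$ is polynomial in $k$, $N$, $T$, $D$, and $1/q_{\min}$. In each round, an agent evaluates $\Xt$ at most twice and reads at most $|\cN(v)|$ messages.
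\end{proof}

The gain over Coop-FTPL is in the dependence on $T$. The polynomial in $k$ is that of the ellipsoid method, and we make no claim of practical speed.

\section{Lower bound}\label{s:lower}

We now show that both upper bounds are tight. The proof adapts the classical constructions for bandits \citep{auer} and for experts. It remains valid if the agents of a connected component share all their information instantly.

\begin{theorem}\label{t:lower}
Let $k\ge2m$. There is a decision set with the following property. If the network has $\kappa$ connected components, each of mass $Q/\kappa$, and $T\ge\max\{k\kappa/(mQ),\log_2(k/m)\}$, then for every algorithm some loss sequence forces
\[
R_T\ge\max\Bigl\{\tfrac1{32}\sqrt{mk\kappa QT},\ \tfrac18mQ\sqrt{T\Lambda}\Bigr\}\;.
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor k/m\rfloor\ge2$, and let $\cA=\{a_1,\dots,a_n\}$ consist of vectors with disjoint supports of size $m$. In each round, all coordinates in one support receive the same loss. It suffices to prove each bound on average over a random loss sequence.

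For the first bound, let $\mu=QT/\kappa\ge n$ and $\Delta=\sqrt{n/(32\mu)}\le1/4$. Under $\Pp_0$, the losses of the supports are independent Bernoulli variables with mean $1/2$. Under $\Pp_j$, the mean for $a_j$ is lowered to $1/2-\Delta$. Fix a component $C$ and let
\[
N_j=\sum_{t=1}^T\sum_{v\in C}q(v)\,\I\{x_t(v)=a_j\}\;,\qquad\text{so that}\quad\sum_jN_j=\mu\;.
\]
Under $\Pp_0$, the expected number of rounds in which $C$ observes the loss of $a_j$ is at most $\E_0N_j$. Each such round contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the relative entropy between the laws of the history of $C$ under $\Pp_0$ and $\Pp_j$. Pinsker's inequality gives $\E_jN_j\le\E_0N_j+\mu\Delta\sqrt{2\E_0N_j}$. By concavity,
\[
\frac1n\sum_j\E_jN_j\le\frac\mu n+\mu\Delta\sqrt{\frac{2\mu}n}\le\frac{3\mu}4\;.
\]
Under $\Pp_j$, the regret of $C$ against $a_j$ is $m\Delta(\mu-\E_jN_j)$. Averaging over $j$ and summing over components gives at least $m\Delta QT/4$. As $n\ge k/(2m)$, this is at least $\sqrt{mk\kappa QT}/32$.

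For the second bound, let $d=\lfloor\log_2n\rfloor$. Label the actions by vectors in $\{\pm1\}^d$ so that every label is used. Form $d$ epochs of $\lfloor T/d\rfloor$ rounds, and let the losses be zero in the remaining rounds. In round $t$ of epoch $p$, a support with label $s$ has loss $(1-s_p\xi_t)/2$ per coordinate, where the $\xi_t$ are independent uniform signs. Any play in these rounds has expected cost $m/2$. The best action gains $\frac m2\sum_p|\sum_{t\text{ in epoch }p}\xi_t|$ over this baseline. By Khintchine's inequality, the expected gain is at least $\frac{md}2\sqrt{\lfloor T/d\rfloor/2}\ge\frac m4\sqrt{dT}$. It remains to multiply by $Q$ and to note that $\Lambda\le1+(d+1)\log2\le4d$.
\end{proof}

The case $\kappa=1$ matches the leading terms of Theorem~\ref{t:main} on every connected network and for all activation probabilities. A disjoint union of $\alpha_1$ cliques of equal mass matches Theorem~\ref{t:star}.

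Theorem~2 of \citet{dvc} states a lower bound of order $\sqrt{mk\alpha_1QT}$ for every graph. Its proof activates an independent set and assumes that the members of this set exchange no information. The argument applies to disjoint cliques, or when forwarding is forbidden. It fails when a common neighbor may pass on what it has learned, and so does the statement. Indeed, take $m=1$ and a star with $k$ leaves. For any $q$, the agents with $b(v)>0$ form a connected graph and $Q\le k+1$. For large $T$, Theorem~\ref{t:main} gives $R_T=\cO(\sqrt{kQT\log k})$, whereas $\sqrt{mk\alpha_1QT}=k\sqrt{QT}$.

\section{Conclusions and open problems}

For $k\ge2m$ and long horizons, the minimax regret of cooperative semi-bandits on any connected network is of order $\sqrt{mkQT}+mQ\sqrt{T\log(ek/m)}$, as it is on a clique. The independence number describes the worst case over all networks, and we have determined that rate up to a constant as well.

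We do not know the optimal additive term in Theorem~\ref{t:main}, and hence the exact horizon at which a given network starts to behave like a clique. It is also open whether the bound of Theorem~\ref{t:star} can be attained at all horizons without knowing $\alpha_1$ and $Q$. Finally, the cancellation behind Theorem~\ref{t:main} takes place in expectation and uses that the losses are fixed in advance. It would be interesting to know what remains of it against an adaptive adversary.

\appendix

\section{Proof of Lemma~\ref{l:pot}}\label{s:app-pot}

Let $\cB_F(u,x)=F(u)-F(x)-\ip{\nabla F(x),u-x}$, and define $\cB_\psi$ in the same way. First-order optimality of $x=X(y)$ gives $\ip{u,y}+F(u)\ge\Phi(y)+\cB_F(u,x)$ for all $u\in\cK$. We use this with $u=x'$, and its analogue at $y+z$ with $u=x$, to obtain
\begin{equation}\label{e:sandwich}
\cB_F(x,x')\le B(y,z)\le\ip{x-x',z}-\cB_F(x',x)\;.
\end{equation}
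Note also that $\psi''(u)$ decreases in $u$, while $u^2\psi''(u)$ increases.

(a) For $u\in\cK$ and $d\in\R^k$, the Cauchy--Schwarz inequality gives
\[
\sum_i\psi''(u_i)d_i^2\ge\frac1\eta\sum_i\frac{d_i^2}{u_i}\ge\frac{\no d_1^2}{\eta m}\;.
\]
So both divergences in \eqref{e:sandwich} are at least $\no{x-x'}_1^2/(2\eta m)$. This proves the lower bound. The upper bound follows by maximizing $s\no z_\infty-s^2/(2\eta m)$ over $s\ge0$.

(b) By \eqref{e:sandwich}, $B(y,z)\le\sum_i\sup_{u>0}\{(x_i-u)z_i-\cB_\psi(u,x_i)\}$. The $i$-th function of $u$ is concave. Its derivative at $2x_i$ is
\[
-z_i-\psi'(2x_i)+\psi'(x_i)\le-z_i-\frac\lambda{2x_i}\le0\;,
\]
so we may restrict to $u\le2x_i$. On that range $\psi''(u)\ge1/(4h(x_i))$, and thus $\cB_\psi(u,x_i)\ge(u-x_i)^2/(8h(x_i))$. The $i$-th supremum is therefore at most $2h(x_i)z_i^2$.

(c) Let $d=x'-x$, which we may assume to be nonzero. Put $\rho=\max_i|d_i|/x_i$ and $s^2=\sum_i\psi''(x_i)d_i^2$, so that $s\ge\sqrt\lambda\,\rho$. Integrating the inequality $\psi''(u)\ge\psi''(x_i)\min\{1,x_i^2/u^2\}$ between $x_i$ and $x_i'$ gives
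\[
\bigl(\psi'(x_i')-\psi'(x_i)\bigr)d_i\ge\frac{\psi''(x_i)d_i^2}{1+\rho}\;.
\]
Summing over $i$ and using \eqref{e:sandwich},
\[
\frac{s^2}{1+\rho}\le\cB_F(x,x')+\cB_F(x',x)\le-\ip{d,z}\le s\no z_x\le\frac{s\sqrt\lambda}3\;.
\]
Hence $\rho/(1+\rho)\le1/3$, that is, $\rho\le1/2$. \qed

\section{Proofs of lemmas on relays and sampling probabilities}\label{s:app-est}

\begin{proof}[Proof of Lemma~\ref{l:good}]
Define the crossing time of a path $v_0,v_1,\dots,v_n$ as follows: wait for a round in which $v_1$ is awake, then for a strictly later round in which $v_2$ is awake, and so on. Activations are independent across rounds, so this time is a sum of independent geometric variables $G_i$ with parameters $b(v_i)$. Suppose that $\sum_i1/b(v_i)\le H$, and let $\theta=1/(2H)$. Then
\[
\E\,e^{\theta G_i}=\frac{b(v_i)}{e^{-\theta}-1+b(v_i)}\le\frac1{1-\theta/b(v_i)}\;,\qquad\prod_i\Bigl(1-\frac\theta{b(v_i)}\Bigr)\ge1-\theta H=\frac12\;.
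\]
By Markov's inequality,
\begin{equation}\label{e:cross}
\Pp(\text{crossing time}>D/2)\le2e^{-D/(4H)}\;.
\end{equation}
By induction on the tree, an agent holds its subtotal as soon as all paths to it from the leaves below it have been crossed. A relay therefore succeeds if all tree paths to the root are crossed in the first half of the block, and all tree paths from the root in the second half. This involves at most $2N$ paths per block.

The sum in \eqref{e:counts} is a sum of independent Bernoulli variables. Its mean is $Dq(W)\ge D/H$, by \eqref{e:b}. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-D/(3H)}$. There are at most $T$ blocks and at most $N+1$ sets $W$. Thus
\[
\Pp(\Gamma^c)\le T(5N+1)e^{-D/(4H)}\le\frac1{kT}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ratio}]
We work on $\Gamma$ and consider only rounds up to $T$. Let $c_j=X(\Lhat_{\tau_j})$ and
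\[
\cY_j=\Bigl\{\Lhat_{\tau_j}+u+z\ :\ \sum_ic_j(i)|u_i|\le\lambda/6,\ \no z_\infty\le\sigma\Bigr\}\;.
\]
For such $u$ and $z$, \eqref{e:norms} gives $\no{u+z}_{c_j}\le\sqrt\lambda/6+\sigma\sqrt{\eta m}=\sqrt\lambda/3$. By Lemma~\ref{l:pot}(c),
\begin{equation}\label{e:near}
c_j/2\le X(y)\le3c_j/2\qquad\text{for all }y\in\cY_j\;.
\end{equation}
We claim that, for every $j$,
\begin{equation}\label{e:claim}
\xbar_s(w)\ge c_j/6\qquad\text{for all $w\in\cV$ and all }\tau_j<s\le jD\;.
\end{equation}
Whenever this inequality holds in round $s$, we have $\ip{c_j,g_s(w)}\le6m\,\I\{w\in\cS_s\}$. So if it holds for all $\tau_j<s\le n$, where $n\le jD$, then \eqref{e:counts} applied to at most two blocks gives
\begin{equation}\label{e:window}
\Bigl\langle c_j,\sum_{\tau_j<s\le n}\lhat_s(W)\Bigr\rangle\le24mD\le\lambda/6\qquad\text{for all }W\in\cW\;.
\end{equation}

We prove \eqref{e:claim} by induction on $j$. Suppose that it holds for $\tau_j<s\le(j-1)D$, which is vacuous for $j=1$. Go through the rounds $t\in I_j$ in order. By \eqref{e:window} with $n=t-1$, we have $Y_t(w)+Z_t(w)\in\cY_j$ for every $w$. All relays succeed, so \eqref{e:approx} and \eqref{e:near} give $\xbar_t(w)\ge c_j/4$. This proves \eqref{e:claim} for $j$. Next, \eqref{e:window} with $W=\cV$ shows that $\Lhat_{\tau_{j+1}}\in\cY_j$, so $c_{j+1}\le3c_j/2$. Hence $\xbar_t(w)\ge c_j/4\ge c_{j+1}/6$ for all $t\in I_j$, which is the hypothesis needed for $j+1$.

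Finally, write the vector $z$ of the statement as $z'+z''$, with $\no{z'}_\infty\le1$ and $\no{z''}_\infty\le\sigma$. By \eqref{e:window}, the vector $u=M-\Lhat_{\tau_j}+z'$ satisfies
\[
\sum_ic_j(i)|u_i|\le24mD+2mD+m\le\lambda/6\;.
\]
Thus $M+z\in\cY_j$, and $X(M+z)\le3c_j/2\le9\,\xbar_s(w)$ by \eqref{e:near} and \eqref{e:claim}.
\end{proof}

\section{Proof of Corollary~\ref{c:free}}\label{s:app-free}

It suffices to treat one component, whose mass we call $Q$. Set $D=2\lceil\log^2T\rceil$. During the first $D^3$ rounds, each agent records its neighbors and its activation frequency $\widehat q(v)$. During the next $D$ rounds, agents forward all the records they know. They play arbitrarily throughout this warm-up, at a total cost of $\cO(\log^6T)$. They then compute a spanning tree by a fixed rule and run Coop-Relay on the remaining rounds, with $\widehat q$ in place of $q$ in \eqref{e:est} and \eqref{e:tuning}.

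Call the warm-up successful if all records reach all agents of the component and
\[
\bigl|\widehat q(W)/q(W)-1\bigr|\le1/(5D)\qquad\text{for all }W\in\cW\;.
\]
By Chernoff's bound and \eqref{e:cross}, it fails with probability $\cO(e^{-cD})$, where $c>0$ depends only on $\cG$ and $q$. Failure therefore contributes $o(1)$ to the regret. We condition on a successful warm-up and restart the clock.

Let $\theta=\widehat q(\cV)/Q$ and $\nu_v=\theta Q(v)/\widehat q(\cN(v))$, so that $|\nu_v-1|\le1/(2D)$. Multiplying the objective that defines $X$ by $\theta$ does not change its minimizer. The agents are thus running Coop-Relay with the true $q$ and with parameters $(\eta/\theta,\gamma/\theta,\theta\lambda,\theta\sigma)$, except that $Y_t(v)$ is replaced by
\[
Y_t'(v)=\Lhat_{\tau_j}+\nu_v\sum_{\tau_j<s<t}\lhat_s(\cN(v))\;.
\]
The rescaled parameters still satisfy the relation that defines $\sigma$, and they satisfy \eqref{e:cond} for large $T$. We denote them by $\eta,\gamma,\lambda,\sigma$ again. The factor $\nu_v$ enters the analysis in two places.

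First, the proof of Lemma~\ref{l:ratio} needs $Y'_t(v)+Z_t(v)\in\cY_j$. This holds because $24\nu_vmD\le30mD\le\lambda/6$.

Second, let $M$ be as in the bound on (III), and put $Y''=M+\nu_v(Y_t(v)-M)$. Then $\no{Y_t'(v)-Y''}_\infty\le2D|\nu_v-1|\le1$. By Lemma~\ref{l:pot}(a), replacing $Y'_t(v)$ by $Y''$ inside $X$ changes the loss of the round by at most $\eta m$. The vector $Y''-M$ is conditionally centered, and its coordinates are at least $-2\nu_vD\ge-\lambda/2$. So the proof of Lemma~\ref{l:gap} applies to $Y''$, with the bound multiplied by $\nu_v^2\le2$.

Consequently \eqref{e:general} holds with an extra term $\eta mT$ and with its last term doubled. As $T\to\infty$, we have $\theta\to1$, and this last term is $\cO(\log^3T)$. Uniformly over the losses,
\[
R_T(a,v)\le\bigl(1+o(1)\bigr)\Bigl(24\sqrt{mkT/Q}+3.6\,m\sqrt{T\Lambda}\Bigr)\;.
\]
Summing with weights $q(v)$ over all components proves the corollary. \qed

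\section{Proof of Theorem~\ref{t:star}}\label{s:app-star}

\paragraph{The election.}
Let $\mathcal U_t$ be the set of agents without a leader at the start of round $t$. Put $U_t=q(\mathcal U_t)$, $P_t(w)=q(\cN(w)\cap\mathcal U_t)$, and $\pi=\alpha_1/A$. As in \eqref{e:b}, an agent $w\in\mathcal U_t$ obtains a leader in round $t$ with conditional probability at least $\pi P_t(w)/(1+\pi P_t(w))$. If $U_t>0$, the Cauchy--Schwarz inequality and \eqref{e:alpha} give
\[
\E_t[U_t-U_{t+1}]\ge\frac{U_t^2}{\sum_{w\in\mathcal U_t:\,q(w)>0}q(w)\bigl(1+\frac1{\pi P_t(w)}\bigr)}\ge\frac{U_t^2}{U_t+A}\;.
\]
So $\E_tU_{t+1}\le AU_t/(A+U_t)$ in all cases. The map $u\mapsto Au/(A+u)$ is concave and increasing, and it sends $u_t$ to $u_{t+1}$. Since $U_1=u_1=Q$, induction gives $\E U_t\le u_t$.

We have $u_t\le\min\{Q,A/t\}\le\sqrt{QA/t}$. The plays of agents without a leader therefore contribute at most $m\sum_tu_t\le2m\sqrt{QAT}$ to the regret.

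Write $\gamma(C)$ for the value of $\gamma$ used by cluster $C$. We will use
\[
\sum_{t\ge2}\frac{u_t^{3/2}}A\le\int_0^\infty\Bigl(\frac1Q+s\Bigr)^{-3/2}\mathrm ds=2\sqrt Q\;,\qquad
0\le u_t^{-1/2}-u_{t-1}^{-1/2}\le\frac{\sqrt{u_t}}A\;.
\]
The clusters formed in round $t$ have total mass $U_t-U_{t+1}$. Summation by parts gives
\begin{equation}\label{e:cl1}
\E\sum_C\frac{q(C)}{\gamma(C)}=\sqrt{\alpha_1T}\,\sum_{t=1}^T\frac{\E[U_t-U_{t+1}]}{\sqrt{u_t}}\le\sqrt{\alpha_1T}\Bigl(\sqrt Q+\sum_{t\ge2}\frac{u_t^{3/2}}A\Bigr)\le3\sqrt{\alpha_1QT}\;.
\end{equation}
The expected number of clusters formed in round $t$ is $\pi\,\E U_t$. Since $u_1^{3/2}/A\le\sqrt Q$,
\begin{equation}\label{e:cl2}
\E\sum_C\gamma(C)\,T\le\sqrt{\alpha_1T}\sum_{t\ge1}\frac{u_t^{3/2}}A\le3\sqrt{\alpha_1QT}\;.
\end{equation}

\paragraph{The leader of a cluster.}
Condition on $\cF_{t_0}$ and fix a cluster $C$ formed in round $t_0$. Its leader was active, so $q(C)>0$. Sums over $t$ now run over $t_0<t\le T$. Let $\gamma=\gamma(C)$ and $p_t=X(L_t)$. Independence across agents and \eqref{e:approx} give
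\[
\E_t\bigl[\lhat_t(i)^2\bigr]\le1+\frac1{q(C)\Xt(L_t)_i}\le1+\frac2{q(C)p_t(i)}\;.
\]
By the definition of $\lhat_t$, Lemma~\ref{l:pot}(b), and \eqref{e:norms},
\begin{equation}\label{e:S}
0\le\E_t\lhat_t\le\ell_t\;,\qquad\E_tB(L_t,\lhat_t)\le S:=2\eta m+\frac{4\gamma\sqrt{mk}}{q(C)}\;.
\end{equation}
These bounds remain true if some agents are prevented from being active in round $t$.

By telescoping, $\sum_t\langle p_t,\lhat_t\rangle=\Phi(L_{T+1})-\Phi(0)+\sum_tB(L_t,\lhat_t)$. We bound $\Phi(L_{T+1})$ by evaluating its objective at $(1-\frac1T)a+\frac1Tx^\circ$. With \eqref{e:range} and \eqref{e:S}, this gives
\begin{equation}\label{e:leader}
\sum_t\Bigl(\E\langle p_t,\lhat_t\rangle-\ip{a,\ell_t}\Bigr)\le\frac{m\Lambda}\eta+\frac{4\sqrt{mk}}\gamma+m+TS\;.
\end{equation}

Let $r_t(w)$ be the last round strictly between $t_0$ and $t$ in which $w$ was awake, or $t_0+1$ if there is none. Then $\xbar_t(w)=\Xt(L_{r_t(w)})$. The definition of the estimator gives
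\[
q(C)\bigl\langle\Xt(L_t),\E_t\lhat_t\bigr\rangle=\sum_{w\in C}q(w)\sum_i\ell_t(i)\min\bigl\{\xbar_t(i,w),\Xt(L_t)_i\bigr\}\;.
\]
Together with \eqref{e:approx}, this implies
\begin{equation}\label{e:members}
\sum_{w\in C}q(w)\ip{\xbar_t(w),\ell_t}\le q(C)\bigl(\langle p_t,\E_t\lhat_t\rangle+3\varepsilon\bigr)+\sum_{w\in C}q(w)\no{p_{r_t(w)}-p_t}_1\;.
\end{equation}

\paragraph{Outdated vectors.}
We claim that
\begin{equation}\label{e:drift}
\E\no{p_{r_t(w)}-p_t}_1\le\frac{4\eta m}{b(w)}+S\;.
\end{equation}
Condition on which round strictly between $t_0$ and $t$ was the last in which $w$ was awake, or on there being none. Write $\E'$ for the resulting expectation and $r=r_t(w)$. Under this conditioning, the active sets of different rounds remain independent of each other and of the agents' private randomness. In rounds $r<s<t$, the conditioning only switches off the agents in $\cN(w)$, so \eqref{e:S} still holds. In round $r$, it either does the same or conditions on an event of probability $b(w)$. In both cases, $\E'B(L_r,\lhat_r)\le S/b(w)$ if $r<t$.

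For $r\le n\le t$, the definition of $B$ gives the identity
\[
B(L_r,L_n-L_r)=\sum_{s=r}^{n-1}\Bigl(\langle p_r-p_s,\lhat_s\rangle+B(L_s,\lhat_s)\Bigr)\;.
\]
Let $\delta=\max_{r\le n\le t}\E'\no{p_n-p_r}_1$ and $d=t-r+1/b(w)$. The inner product vanishes for $s=r$, and by \eqref{e:S} it has expectation at most $\delta$ for $s>r$. So the right-hand side has expectation at most $d(\delta+S)$. Lemma~\ref{l:pot}(a) and Jensen's inequality give $\delta^2\le2\eta md(\delta+S)$, and hence $\delta\le2\eta md+S$.

Finally, $\Pp(t-r_t(w)\ge j)\le(1-b(w))^{j-1}$ for $j\ge1$, so $\E\,d\le2/b(w)$. This proves \eqref{e:drift}.

\paragraph{Summing over clusters.}
By \eqref{e:leader}, \eqref{e:members}, and \eqref{e:drift}, the regret of $C$ against $a$ after its formation is at most
\[
q(C)\Bigl(\frac{m\Lambda}\eta+4\eta mT+3m\Bigr)+\sqrt{mk}\Bigl(\frac{4q(C)}{\gamma(C)}+8\gamma(C)T\Bigr)+4\eta mT\sum_{w\in C}\frac{q(w)}{b(w)}\;.
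\]
The clusters are disjoint, and $\sum_wq(w)/b(w)\le A$ by \eqref{e:b} and \eqref{e:alpha}. We add the cost of the agents without a leader and use \eqref{e:cl1}, \eqref{e:cl2}, and \eqref{e:tuning2}:
\begin{align*}
R_T&\le2m\sqrt{QAT}+3mQ+\frac{m\Lambda Q}\eta+8\eta mTA+36\sqrt{mk\alpha_1QT}\\
&\le13\,m\sqrt{\Lambda QAT}+36\sqrt{mk\alpha_1QT}\;.
\end{align*}
Since $A=Q+\alpha_1$ and $m\Lambda\le k$, we have $m\sqrt{\Lambda QAT}\le mQ\sqrt{T\Lambda}+\sqrt{mk\alpha_1QT}$. The theorem follows. \qed

\end{document}
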